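# Processor Speeds Enter the Complexity Exponent of Asynchronous Parallel Pattern Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kolda and Torczon proved that asynchronous parallel pattern search has a stationary accumulation point. We determine how slowly stationarity can be approached. Consider functions of $n\ge2$ variables with Lipschitz gradient and a level set of fixed, sufficiently large radius. Suppose that an evaluation lasts between $1$ and $\eta$ time steps and that a contraction divides the step by one of the integers $\Lambda,\dots,\Lambda^m$. For every rational positive spanning set of directions, the worst-case time to reach gradient norm $\epsilon$ is $\epsilon^{-n\eta m}$, up to logarithmic factors.

When each process has its own constant speed, the exponent for the step-length stopping test is the total speed of the fastest basis of directions divided by a bottleneck speed. The same formula holds for the gradient if the directions faster than the bottleneck do not span $\mathbb R^n$ or number at most $n$. With a quadratic sufficient decrease test and a bounded initial optimality gap, we find the exact order for all constant speeds, and it is attained on convex quadratics. In each setting, making some processors faster can raise the exponent.

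**Keywords:** asynchronous parallel optimization, pattern search, worst-case complexity, lower bounds, positive spanning sets

## 1. Introduction.

Asynchronous parallel pattern search (APPS), due to Hough, Kolda, and Torczon [10], is a derivative-free method for the problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

Each process searches along one direction and never waits for the others. Kolda and Torczon [12] showed that the processes nevertheless share a stationary accumulation point. In this paper we find, up to logarithmic factors, the best rate that can be attached to their theorem.

Their proof has two main ingredients. The iterates lie on a lattice, and every success restores the step length to at least a fixed value. The second ingredient starts a race at each new point. While a slow process shrinks its step to $\epsilon$, a process that is $R$ times faster shrinks its step to $\epsilon^R$, and if that tiny step succeeds, the slow process must start again. The fast processes can thus move the search onto a much finer lattice than the accuracy requires. We show that the running time can be nearly as large as the number of points of this lattice in the level set.

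For example, give $n+1$ processes a minimal positive basis, with $n\ge2$ and constant speeds $s_1\ge\dots\ge s_{n+1}$. On smooth functions with a level set of fixed, sufficiently large radius, the worst-case time to reach $\|\nabla f\|\le\epsilon$ is

$$\epsilon^{-(s_1+\cdots+s_n)/s_{n+1}},$$

up to logarithmic factors. Identical processors give the exponent $n$. Doubling the speed of all but one gives $2n$. With sufficient decrease and a bounded initial optimality gap, the exponent is $2s_1/s_{n+1}$, so doubling the speed of a single processor raises it from $2$ to $4$.

We know of no earlier worst-case time bounds for APPS. Later versions of the method [11, 8] come with asymptotic convergence theory, and the recent study of parallel mesh adaptive search [13] measures running times experimentally. The closest negative results are those of Audet [3], whose examples delimit the asymptotic theory of synchronous pattern search. For synchronous methods the evaluation times affect only constants. The lattice argument of [14] gives an exponent of at most $n$, and Vicente [17] proved the exponent $2$ under sufficient decrease (see also [6]). Bounded delays likewise leave the exponent unchanged for asynchronous gradient methods [5, 15]. That better hardware can lengthen a parallel computation is familiar from Graham's scheduling anomalies [7], but there the loss is a bounded factor.

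Our hard functions for simple decrease hide a long descending path, a device known from local search [9, 1]. We route the path through random intermediate points, an idea of Valiant [16] that is used for local search lower bounds in [4]. What must be added here is control of every trial step that the processes have time to make, together with a gradient that stays large on a lattice much finer than $\epsilon$.

In §2 we describe the algorithm and define the exponents, and in §3 we prove the upper bounds for simple decrease. In §4 we reduce the lower bounds to the construction of a walk, which we carry out for the stopping test in §5 and for the gradient in §6. Sufficient decrease is the subject of §7.

**Standard notation.** We write $x[j]$ for the $j$th entry of $x$, $e_j$ for the $j$th coordinate vector, and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the dimension, the directions, and the parameters of the algorithm and of the function class. They do not depend on $\epsilon$, $f$, or the run. The tolerance $\epsilon>0$ is always sufficiently small.

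## 2. APPS.

**2.1. The algorithm.** We use the model of the report version of [12]. Process $i\in\{1,\dots,p\}$ owns a nonzero direction $d_i\in\mathbb Q^n$, and $\mathcal D=\{d_1,\dots,d_p\}$ positively spans $\mathbb R^n$. We fix an integer $\Lambda\ge2$ and numbers $0<\Delta^{\min}\le\Delta^0\le\Delta^{\max}$, and we scale the variables so that $\Delta^0=1$. A point $y$ is *better* than $x$ if $f(y)<f(x)$, or if the values are equal and $y$ precedes $x$ in a fixed total order.

At time step $t=0,1,2,\dots$, process $i$ *holds* a point $x_i^t$ and a step length $\Delta_i^t$, initially $x^0$ and $\Delta^0$. At time $0$, and at the end of each time step in which it completes an evaluation, it begins to evaluate $f$ at the trial point $x_i^t+\Delta_i^td_i$. We call $x_i^t$ the *base* of this trial. An evaluation lasts between $1$ and $\eta$ time steps. There are three kinds of update.

1. *Internal success.* If the trial point has a strictly smaller value than the point currently held, the process adopts it. It multiplies the step length of the trial by a nonnegative integer power of $\Lambda$ that puts it in $[\Delta^{\min},\Delta^{\max}]$, and broadcasts the new point and step length.
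2. *External success.* A broadcast arrives after between $0$ and $\gamma$ time steps. The receiver adopts the point and the step length if the point is better than its own.
3. *Contraction.* If an evaluation ends without success and the process still holds its base, the step length is multiplied by $\Lambda^{-k}$ for some $k\in\{1,\dots,m\}$.

Among simultaneous candidates, the best is adopted. Our $m$ is $|\ell^{\min}|$ in [12].

To include sufficient decrease, fix $\alpha\ge0$ and call the step $\Delta d_i$ *acceptable* at $x$ if

$$f(x+\Delta d_i)<f(x)-\alpha\Delta^2.\tag{2.1}$$

We require the step of an internal success to be acceptable at its base. For $\alpha=0$ this is automatic, and we have the algorithm of [12].

Every held point other than $x^0$ has been broadcast. Therefore

$$\text{if }x\text{ is held at time }t,\text{ then from time }t+\gamma\text{ on every process holds }x\text{ or a better point.}\tag{2.2}$$

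The *birth* of $x$ is the first time at which some process holds it, and its *age* is the time elapsed since then. If $x\ne x^0$, its *parent* is the base of a trial that produced it at its birth.

**2.2. Speeds.** A run has *constant speeds* if, on process $i$, every evaluation lasts exactly $\eta_i$ time steps and every contraction uses the factor $\Lambda^{-m_i}$. The *speed* of the process, and of its direction, is then $s_i=m_i/\eta_i$. Message delays may still vary.

The *bottleneck speed* $s_*$ is the largest $\sigma$ for which $\{d_i:s_i\ge\sigma\}$ positively spans $\mathbb R^n$. A direction is *fast* if $s_i>s_*$ and *slow* otherwise. For weights $\omega=(\omega_1,\dots,\omega_p)$, let $W(\omega)$ be the largest total weight of a linear basis of $\mathbb R^n$ chosen from $\mathcal D$. Our main exponent is

$$E=W(s)/s_*.$$

We also need a quantity for each direction. Let $\sigma_i$ be the largest $\sigma\le s_i$ for which $\{d_j:s_j\ge\sigma\}\cup\{-d_i\}$ positively spans $\mathbb R^n$, and put

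$$w_i=s_i/\sigma_i\ge1.$$

Since $\sigma_i\ge\min\{s_i,s_*\}$, we have $w_i\le\max\{s_i,s_*\}/s_*$. In any basis, the members of speed below $s_*$ can be replaced by directions of speed at least $s_*$, because the latter span. Hence

$$W(w)\le E.\tag{2.3}$$

**2.3. Two running times.** Let $T_{\rm grad}(\epsilon)$ be the first time at which some process holds a point with $\|\nabla f\|\le\epsilon$. Let $T_{\rm stop}(\epsilon)$ be the first time at which some set of processes, whose directions positively span $\mathbb R^n$, hold a common point and all have step length at most $\epsilon$. This is the stopping test of [10], without the time needed to detect it.

We denote by $\mathcal F(L,r)$ the class of functions with $L$-Lipschitz gradient whose level set $\{x:f(x)\le f(x^0)\}$ lies within distance $r$ of $x^0$.

## 3. The ages of the points limit the lattice.

We begin by making the argument of [12] quantitative. First, the age of a point determines the step lengths used there.

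LEMMA 3.1. *Suppose that process $i$ holds a point of age $a$ at time $t$. Then $c\Lambda^{-ma}\le\Delta_i^t\le C\Lambda^{-a/\eta}$. With constant speeds, $c\Lambda^{-s_ia}\le\Delta_i^t\le C\Lambda^{-s_ia}$.*

*Proof.* A process never returns to a point that it has left. By (2.2), process $i$ adopted the point at an age between $0$ and $\gamma$, with a step length in $[\Delta^{\min},\Delta^{\max}]$. Every evaluation that it has both begun and completed since then ended in a contraction. The total duration of these evaluations is between $a-\gamma-2\eta$ and $a$. A contraction by $\Lambda^{-k}$ after an evaluation of duration $\tau$ has $1/\eta\le k/\tau\le m$, and $k/\tau=s_i$ with constant speeds. □

A good direction, in turn, limits the age.

LEMMA 3.2. *Let $0<\delta<1$, and suppose that every step $\Delta d_j$ with $0<\Delta\le\delta$ is acceptable at $x$. Then no process holds $x$ at an age greater than $\eta\log_\Lambda(1/\delta)+C$. With constant speeds, the factor $\eta$ may be replaced by $1/s_j$.*

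*Proof.* Let $a\ge\gamma$ be the least integer at which the upper bound of Lemma 3.1 for process $j$ is at most $\delta$. Process $j$ begins an evaluation while the age of $x$ is in $[a,a+\eta]$. By (2.2), either it already holds a better point or it is trying an acceptable step from $x$. It therefore holds a better point by age $a+2\eta$, and all processes do so $\gamma$ time steps later. □

Together these lemmas exclude very short successful steps where the gradient is large.

LEMMA 3.3. *Let $\nabla f$ be $L$-Lipschitz and $\|\nabla f(x)\|>\epsilon$. Then $x$ is held only at ages up to $C\log(1/\epsilon)$, and every successful step $\Delta d_i$ with base $x$ has $\Delta\ge c\epsilon^{\eta m}$. With constant speeds, it has $\Delta\ge c\epsilon^{w_i}$.*

*Proof.* Any fixed positive spanning set contains a vector $d$ with $\nabla f(x)^Td\le-c\epsilon$. If $d=d_j$, the Lipschitz condition makes every step $\Delta d_j$ with $\Delta\le c\epsilon$ acceptable. Taking the set to be $\mathcal D$, we obtain the first two claims from Lemmas 3.2 and 3.1.

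For the last claim, take the set $\{d_j:s_j\ge\sigma_i\}\cup\{-d_i\}$. If $d=d_j$ with $s_j\ge\sigma_i$, then $x$ is held only at ages up to $\log_\Lambda(1/\epsilon)/\sigma_i+C$, and Lemma 3.1 gives $\Delta\ge c\epsilon^{w_i}$. Otherwise $d=-d_i$. Steps along $d_i$ with $\Delta\le c\epsilon$ then increase $f$, so a successful one has $\Delta>c\epsilon\ge c\epsilon^{w_i}$. □

Next we count lattice points, allowing a different spacing for each direction.

LEMMA 3.4. *Let $f\in\mathcal F(L,r)$ and fix positive weights $\omega_i$. Suppose that, before time $T$, points are held only at ages up to $C\log(1/\epsilon)$ and successful steps along $d_i$ have $\Delta\ge c\epsilon^{\omega_i}$. Then $T\le C\epsilon^{-W(\omega)}\log(1/\epsilon)$.*

*Proof.* Let $h_i$ be the largest integer power of $\Lambda$ not exceeding $c\epsilon^{\omega_i}$. Step lengths are powers of $\Lambda$, so every point held before time $T$ lies in $x^0+\sum_ih_i\mathbb Zd_i$.

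Let $B$ index a basis of maximum weight. The expansion of $d_j$ in this basis involves only indices $i$ with $\omega_i\ge\omega_j$, since otherwise an exchange would increase the weight. For these indices $h_j\in h_i\mathbb Z$. If $q$ is a common denominator of all the expansion coefficients, the held points therefore lie in

$$x^0+q^{-1}\sum_{i\in B}h_i\mathbb Zd_i.$$

At most $C\prod_{i\in B}h_i^{-1}\le C\epsilon^{-W(\omega)}$ of these points are within distance $r$ of $x^0$. Process 1 holds each for at most $C\log(1/\epsilon)$ time steps. □

The upper bounds follow.

THEOREM 3.5. *Let $f\in\mathcal F(L,r)$. In every run, $T_{\rm grad}(\epsilon)$ and $T_{\rm stop}(\epsilon)$ are at most $C\epsilon^{-n\eta m}\log(1/\epsilon)$. With constant speeds,*

$$T_{\rm stop}(\epsilon)\le C\epsilon^{-E}\log(1/\epsilon)\quad\textit{and}\quad T_{\rm grad}(\epsilon)\le C\epsilon^{-W(w)}\log(1/\epsilon)\le C\epsilon^{-E}\log(1/\epsilon).$$

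*Proof.* The bounds on $T_{\rm grad}$ follow from Lemmas 3.3 and 3.4 and from (2.3).

For $T_{\rm stop}$ with constant speeds, take an integer $a=\log_\Lambda(1/\epsilon)/s_*+O(1)$, with $a\ge\gamma$, at which Lemma 3.1 gives step length at most $\epsilon$ on every process of speed at least $s_*$. If a point is held at age $a+\gamma$ or later, then by (2.2) all processes held it at age $a$, and the stopping test was met. Before $T_{\rm stop}$, ages are thus less than $a+\gamma$, and $\Delta_i^t\ge c\epsilon^{s_i/s_*}$. Now apply Lemma 3.4. For a general run, use $a=\eta\log_\Lambda(1/\epsilon)+O(1)$ and $\omega_i=\eta m$. □

## 4. APPS must follow a walk that has no shortcuts.

Throughout §§4–6 we take $\alpha=0$ and consider *steady* runs. These are the runs with constant speeds in which every success restores the step length to $\Delta^0=1$. This choice is always permitted, and it is forced when $\Delta^{\min}=\Delta^{\max}$. The message delays and the tie-breaking order remain arbitrary.

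For an integer $u\ge0$, define the set of *moves*

$$\mathcal M(u)=\{\Lambda^{-m_ik}d_i:\ 1\le i\le p,\ k\in\mathbb Z,\ 0\le k\le u/\eta_i\}.$$

Moves with $k=0$ are *unit moves*. Put $u_0=2\eta+2\gamma$, and write $\mathcal M=\mathcal M(u)$ and $\mathcal M^+=\mathcal M(u+u_0)$. For large $u$, both sets have $O(u)$ elements.

LEMMA 4.1. *Suppose that $f(x+\mu)<f(x)$ for some $\mu\in\mathcal M$. In a steady run, $x$ is held only at ages below $u+u_0$, and every trial point with base $x$ lies in $x+\mathcal M^+$.*

*Proof.* Let $\mu=\Lambda^{-m_jk}d_j$ with $k\eta_j\le u$. Unless it obtains a better point first, process $j$ adopts $x$ by age $\gamma$ and begins its first trial from $x$ by age $\gamma+\eta$. It then completes the trial $x+\mu$ within $(k+1)\eta_j\le u+\eta$ further time steps. In either case it holds a better point by age $u+\gamma+2\eta$, and (2.2) gives the first claim. A trial with step $\Lambda^{-m_ik'}d_i$ begins at age at least $k'\eta_i$, which gives the second. □

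A *walk* is a sequence $y_0,\dots,y_J$ with all increments in $\mathcal M$. We cut it into consecutive *segments* $S_1,\dots,S_N$, each beginning where the previous one ends. The next lemma turns a suitable walk into a hard function.

LEMMA 4.2. *Let $F\in C^\infty(\mathbb R^n)$ and a walk satisfy the following conditions.*

(a) *$F(y_{j+1})\le F(y_j)$ for all $j<J$.*

(b) *If $j<J$, $\mu\in\mathcal M^+$, and $F(y_j+\mu)<F(y_j)$, then $y_j+\mu=y_{j+1}$.*

(c) *If $y\in S_k$, $y'\in S_l$, $l\ge k+2$, and $F(y)=F(y')$, then $y'-y\notin\mathcal M^+\cup\{0\}$.*

*Then there is an $f\in C^\infty(\mathbb R^n)$, arbitrarily close to $F$ in the uniform $C^2$ norm, with the following property. In every steady run from $y_0$, each point held at a time $t\le N-3$ lies on the walk and has age below $u+u_0$.*

*Proof.* For $y$ on the walk, let $j(y)$ be the last index at which it occurs, and let its *rank* be the largest $k$ with $y\in S_k$. Let $Y$ be the finite set consisting of the walk and its translates by $\mathcal M^+$. Choose a smooth, compactly supported $\psi$ with $\psi(y)=-j(y)$ on the walk and $\psi=0$ on the rest of $Y$. Put $f=F+\delta\psi$, with $\delta>0$ so small that every strict inequality between values of $F$ on $Y$ also holds for $f$.

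Let $y$ have rank $k<N$. Then $j(y)<J$. The successor $y^+=y_{j(y)+1}$ has $j(y^+)>j(y)$, so $f(y^+)<f(y)$ by (a). Hence Lemma 4.1 applies at $y$. A successful trial from $y$ is therefore of the form $y+\mu$, with $\mu\in\mathcal M^+$ and $F(y+\mu)\le F(y)$.

If this inequality is strict, then $y+\mu=y^+$ by (b). This point lies in a segment of index at most $k$, so by (c), with difference $0$, its rank is at most $k+1$. If equality holds, then $\psi(y+\mu)<\psi(y)\le0$. Thus $y+\mu$ is on the walk, and by (c) its rank is again at most $k+1$.

The rank of $y_0$ is at most $2$, and an evaluation takes at least one time step. By induction, every point held at time $t\le N-3$ is on the walk and has rank at most $t+2<N$. Lemma 4.1 bounds its age. □

## 5. The lattice bound on the stopping time is attained.

We now build a walk whose number of segments is almost the number of lattice points in a unit cube.

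**5.1. Routes.** Renumber the processes so that $d_1,\dots,d_n$ is a basis of maximum total speed, with $s_1\ge\dots\ge s_n$. The directions of speed at least $s_*$ span, so $s_n\ge s_*$. After a linear change of variables, which affects norms only by constant factors, we may assume $d_j=e_j$ for $j\le n$. The directions remain rational and positively spanning. Hence there are positive integers $q$ and $\lambda_1,\dots,\lambda_p$ with

$$q\mathcal D\subset\mathbb Z^n\quad\text{and}\quad\sum_i\lambda_id_i=0.$$

Let $u$ be a large multiple of $\prod_i\eta_im_i$, and put

$$h=\Lambda^{-s_*u},\qquad h_j=\Lambda^{-s_ju},\qquad G=h_1\mathbb Z\times\dots\times h_n\mathbb Z.$$

Then $h_1\cdots h_n=h^E$. Each of $h_1,\dots,h_n,h$ divides the next, and $h$ is a power of $\Lambda^{-m_n}$.

Any $z\in G\cap[-1,1]^n$ can be written with nonnegative coefficients as

$$z=\sum_{j\le n}(\lambda_j+z[j])\,e_j+\sum_{i>n}\lambda_id_i.$$

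Realize the integer part of each coefficient by unit moves. Realize the fractional part of the $j$th coefficient, for $j\le n$, by its expansion in base $\Lambda^{m_j}$, which has at most $u/\eta_j$ digits. Taken in a fixed order, these moves form the *route* with displacement $z$. A route consists of $O(u)$ moves from $\mathcal M$, and its total length is bounded independently of $u$.

A route with random endpoints is unlikely to meet any given point.

LEMMA 5.1. *Let $Q$ be the intersection of $[0,1)^n$ with a sublattice of $G$ that is a product of one-dimensional lattices. Let $z$ and $z'$ be independent and uniform on one translate of $Q$. Then the route from $z$ to $z'$ visits any given point with probability at most $Cu/|Q|$.*

*Proof.* The displacement $z'-z$ takes at most $2^n|Q|$ values. For each of them, at most $Cu$ starting points put the given point on the route. There are $|Q|^2$ equally likely pairs. □

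We remove all shortcuts at once with the following form of the Lovász local lemma.

LEMMA 5.2. *Consider finitely many events, each determined by at most six members of a family of independent random variables. Suppose that, for each variable, the probabilities of the events involving it sum to at most $1/24$. Then with positive probability none of the events occurs.*

*Proof.* The general local lemma [2, Lemma 5.1.1] gives the conclusion if there are numbers $x_A\in[0,1)$ with $\Pr(A)\le x_A\prod_B(1-x_B)$, where $B$ ranges over the other events sharing a variable with $A$. Take $x_A=2\Pr(A)$. The product is then at least $1-2\cdot6/24=1/2$. □

**5.2. The lower bound.** We can now match the bound on $T_{\rm stop}$ in Theorem 3.5.

THEOREM 5.3. *Let $\alpha=0$, and fix any directions and constant speeds. There is an $r_0$ such that, for all $L>0$, $r\ge r_0$, and sufficiently small $\epsilon$, some $C^\infty$ function in $\mathcal F(L,r)$ gives*

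$$T_{\rm stop}(\epsilon)\ge c\,\epsilon^{-E}/\log^3(1/\epsilon)$$

*in every steady run.*

*Proof.* Let $Q=G\cap[0,1)^n$, so that $|Q|=h^{-E}$. Choose $z_0,\dots,z_N$ independently and uniformly from $Q$, and let $S_k$ be the route from $z_{k-1}$ to $z_k$. For $l\ge k+2$, say that $S_k$ and $S_l$ *conflict* if $S_l$ meets $S_k+(\mathcal M^+\cup\{0\})$.

The two segments are independent, and the latter set has $O(u^2)$ points. By Lemma 5.1, a conflict has probability at most $Cu^3/|Q|$. Each $z_k$ is involved in at most $2N$ of these events. By Lemma 5.2, there is a walk without conflicts that has $N=\lfloor c|Q|/u^3\rfloor$ segments.

The walk and its translates by $\mathcal M^+$ lie in an open ball that does not depend on $u$. Fix a smooth $F_0\ge0$ that vanishes on this ball, has bounded Hessian, and tends to infinity with $\|x\|$. Lemma 4.2 applies with $F=F_0$. Every positive spanning subset of $\mathcal D$ contains a slow direction. Up to time $N-3$, Lemma 3.1 shows that the corresponding step length is at least $c\Lambda^{-s_*(u+u_0)}\ge ch$.

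Take the largest admissible $u$ with $h\ge A\epsilon$, where $A$ is a large constant. Then $h=\Theta(\epsilon)$, $u=\Theta(\log(1/\epsilon))$, and $T_{\rm stop}(\epsilon)>N-3$.

It remains to place $f$ in the class. We may assume that $|f-F_0|\le1$ and $\|\nabla^2f\|\le C$. The level set of $f$ at $y_0$ then lies in the fixed bounded set $\{F_0\le2\}$. Undo the change of variables, translate $y_0$ to $x^0$, and multiply $f$ by a positive constant that makes its gradient $L$-Lipschitz. This multiplication does not affect the runs. □

## 6. The gradient can stay large along the whole walk.

The function just constructed is almost flat near the walk, so it says nothing about $T_{\rm grad}$. Our plan for giving it a slope is as follows.

1. We add a periodic ripple whose period divides every slow move. The slow processes cannot detect it.
2. If the fast directions do not span, we orient the ripple so that the fast processes cannot detect it either (Lemma 6.1).
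3. If the fast directions form a basis, the walk must descend through many levels of the ripple. We use a second ripple, in another region of space, to pass from each level to the next (Lemma 6.2).

We keep the notation of §5. The function $F_0$ is as before, with its ball enlarged by a constant factor when necessary. The period of the ripple is

$$\rho=h\Lambda^{-\lceil s_*u_0\rceil}/q.$$

Thus $\rho=\Theta(h)$ and $h\in\rho\mathbb Z$. All unit moves, and all moves in $\mathcal M^+$ along slow directions, lie in $\rho\mathbb Z^n$.

Call a walk and a function $F$ a *steep pair* if the following hold:

- they satisfy (a)–(c) of Lemma 4.2, with $N\ge ch^{-E}/u^3$;
- the walk lies in the ball on which $F_0$ vanishes, and $\|\nabla F\|\ge\rho/\sqrt2$ at its points;
- $|F-F_0|\le C\rho^2$ and $\|\nabla^2F\|\le C$ everywhere.

LEMMA 6.1. *If the fast directions do not span $\mathbb R^n$, a steep pair exists for all large admissible $u$.*

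*Proof.* Take the walk from Theorem 5.3 and a nonzero $g\in\mathbb Z^n$ orthogonal to the fast directions. Then $g^T\mu\in\rho\mathbb Z$ for every $\mu\in\mathcal M^+$. The function

$$F(x)=F_0(x)+\rho^2\sin\bigl(2\pi g^T(x-y_0)/\rho\bigr)$$

vanishes on the walk and on its translates by $\mathcal M^+$. Its gradient on the walk is $2\pi\rho g$, and its Hessian is bounded independently of $u$. □

LEMMA 6.2. *If $n\ge2$ and the fast directions form a basis of $\mathbb R^n$, a steep pair exists for all large admissible $u$.*

*Proof.* The fast directions are $e_1,\dots,e_n$. All congruences below are modulo $\rho$.

*The function.* Let $v$ be a longest vector in $\mathcal D$, and put $\xi(x)=v^Tx/\|v\|^2$. Then $\|v\|\ge1$, and $|\xi(\mu)|\le1$ for every move. Fix $\beta\in(0,1/8)$, independent of $u$, such that

- $\xi(\mu)\le1-3\beta$ for every move $\mu\ne v$, and
- the fractional part of $q\Lambda^k$ is at most $1-3\beta$ for every $k\in\mathbb Z$.

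The first requirement can be met because $\xi(d_i)<1$ for $d_i\ne v$, while $\xi\le1/2$ on moves other than unit moves. The second can be met because these fractional parts vanish for $k\ge0$ and tend to $0$ as $k\to-\infty$.

Let $\phi$ be smooth and $1$-periodic, with $\phi(\tau)=\tau$ on $[-\beta,1-2\beta]$, and put $\Phi(\tau)=\rho^2\phi(\tau/\rho)$. A *level* is a number $\ell\in h_n\mathbb Z\cap[0,\beta\rho]$. Each entry of a move in $\mathcal M^+$, divided by $\rho$, is either an integer or of the form $q\Lambda^k$. Consequently, if $\tau\equiv\ell$ for a level $\ell$, then

$$\Phi(\tau)=\rho\ell,\qquad\Phi'(\tau)=\rho,\qquad\Phi(\tau+\mu[j])\ge\rho\ell\quad(\mu\in\mathcal M^+,\ 1\le j\le n).\tag{6.1}$$

Choose an integer $K\ge1$, independent of $u$, such that every route starting in $[0,2]^n$ stays in $\{|\xi|\le K-1\}$. Let $\chi:\mathbb R^n\to[0,1]$ be a fixed smooth function of $\xi(x)$, equal to $0$ for $\xi\ge-K-\beta$ and to $1$ for $\xi\le-K-2\beta$. Define

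$$F(x)=F_0(x)+(1-\chi(x))\,\Phi(x[n])+\chi(x)\,\Phi(x[1]).$$

Since $\Phi=O(\rho^2)$, $\Phi'=O(\rho)$, and $\Phi''=O(1)$, the required bounds on $F-F_0$ and $\nabla^2F$ hold.

*The walk.* Let

$$Q=(h_1\mathbb Z\times\dots\times h_{n-1}\mathbb Z\times h\mathbb Z)\cap[0,1)^n,\qquad|Q|=h^{-E}h_n/h.$$

The walk visits the levels in decreasing order. At level $\ell$, choose $N_1+1$ waypoints uniformly from $\ell e_n+Q$ and join them in order by routes. These are the $N_1$ *ordinary* segments of the level. For $\ell>0$, also choose $\theta_\ell$ uniformly from $h\mathbb Z\cap[0,\beta/2]$. All the choices are independent. Put

$$\zeta=\ell(e_1+e_n)+\theta_\ell e_1,\qquad\zeta'=\zeta-h_ne_n.$$

These points lie in $G\cap[0,1]^n$, because $h_1$ divides $h_n$. For large $u$, both satisfy $|\xi|\le\beta$. One further segment, the *link*, joins level $\ell$ to level $\ell-h_n$. It has five parts:

1. the route from the last waypoint of level $\ell$ to $\zeta$;
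2. a fixed sequence of unit moves with sum $-3Kv$, which exists because $-v=\sum_i\lambda_id_i-v$ and every $\lambda_i\ge1$;
3. the route with displacement $-h_ne_n$, ending at $\zeta'-3Kv$;
4. $3K$ moves equal to $v$, ending at $\zeta'$;
5. the route from $\zeta'$ to the first waypoint of level $\ell-h_n$.

The walk and its translates by $\mathcal M^+$ stay in a ball independent of $u$, on which we take $F_0=0$.

*Conditions (a) and (b).* Let $y$ be a point of the walk and let $\mu\in\mathcal M^+$.

An ordinary segment, or part 1 or 5 of a link, has a displacement whose last entry lies in $h\mathbb Z$. Since $h$ is a power of $\Lambda^{-m_n}$, all its moves along $e_n$ are multiples of $h$. So $y[n]$ stays congruent to the current level. Also $\xi(y)\ge-K+1$, so $\chi=0$ at both $y$ and $y+\mu$. By (6.1), $F(y)$ is $\rho$ times the current level, and $F(y+\mu)\ge F(y)$.

In part 2 we have $y[1]\equiv y[n]\equiv\ell$. Whatever the values of $\chi$, (6.1) gives $F(y+\mu)\ge\rho\ell=F(y)$.

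Part 3 uses only unit moves and moves along $e_n$, so $y[1]\equiv\ell$. This is where $n\ge2$ is needed. Since $\xi(y)\le-2K-1$, we have $\chi=1$ at $y$ and at $y+\mu$. Again $F(y+\mu)\ge\rho\ell=F(y)$.

In part 4 we have $y=\zeta'-kv$ with $0\le k\le3K$. Thus $y[1]\equiv\ell$, $y[n]\equiv\ell-h_n$, and $|\xi(y)+k|\le\beta$. If $k\le K$, then $\chi(y)=0$, and (6.1) applied to both entries gives $F(y+\mu)\ge\rho(\ell-h_n)=F(y)$. If $k\ge K+1$, then $\chi(y)=1$ and $F(y)=\rho\ell$. In this case $\xi(y+\mu)\le-K-2\beta$, and hence $F(y+\mu)\ge\rho\ell$, unless $k=K+1$ and $\mu=v$. That exceptional move is the next move of the walk. This proves (a) and (b).

*The gradient.* The term $(\Phi(y[1])-\Phi(y[n]))\nabla\chi(y)$ of $\nabla F(y)$ vanishes on the walk. In part 2 its first factor is zero. Elsewhere $\chi(y)$ is $0$ or $1$, an extreme value, so its second factor is zero. By (6.1),

$$\nabla F(y)=\rho\bigl((1-\chi(y))e_n+\chi(y)e_1\bigr),$$

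which has norm at least $\rho/\sqrt2$.

*Condition (c).* Regard a link as belonging to both levels that it joins. Segments with no level in common have no value of $F$ in common. So it suffices to exclude conflicts, as defined in Theorem 5.3, between nonconsecutive segments that share a level. Two such segments depend on disjoint sets of random variables, at most six in all. If one of them is ordinary, conditioning on the other and using Lemma 5.1 bounds the probability of a conflict by $Cu^3/|Q|$.

Now consider two links. Up to translation, a link is determined by the displacements of parts 1 and 5, each of which takes at most $2|Q|$ values. For given displacements, at most $Cu$ values of $\theta_\ell$ put a prescribed point on the link. The displacements and $\theta_\ell$ determine both waypoints, and there are at least $|Q|^2\beta/(2h)$ equally likely outcomes. A link therefore visits a prescribed point with probability at most $Cuh$. Two links conflict with probability at most $Cu^3h$.

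Each variable occurs in at most two segments. Each segment shares a level with at most $2N_1$ ordinary segments and two other links. The conflicts involving any one variable thus have total probability at most

$$C\bigl(N_1u^3/|Q|+u^3h\bigr).$$

For $N_1=\lfloor c|Q|/u^3\rfloor$ and large $u$, this is at most $1/24$, and Lemma 5.2 gives a walk satisfying (c). There are at least $\beta\rho/h_n$ levels, so $N\ge N_1\beta\rho/h_n\ge ch^{-E}/u^3$. □

We can now give the exponent for the gradient.

THEOREM 6.3. *Let $\alpha=0$ and $n\ge2$. Fix constant speeds for which the fast directions do not span $\mathbb R^n$ or number at most $n$. There is an $r_0$ such that, for all $L>0$, $r\ge r_0$, and sufficiently small $\epsilon$, some $C^\infty$ function in $\mathcal F(L,r)$ gives*

$$T_{\rm grad}(\epsilon)\ge c\,\epsilon^{-E}/\log^3(1/\epsilon)$$

*in every steady run.*

*Proof.* Lemma 6.1 or Lemma 6.2 supplies a steep pair. Apply Lemma 4.2, with $f$ so close to $F$ that $\|\nabla f\|\ge\rho/2$ on the walk. Place $f$ in $\mathcal F(L,r)$ as in the proof of Theorem 5.3. Every point held up to time $N-3$ then has gradient norm at least $ch$. Take the largest admissible $u$ with $h\ge A\epsilon$, for a large constant $A$. □

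The hypothesis holds for a minimal positive basis with any speeds. It also holds when $\mathcal D=-\mathcal D$ and opposite directions have equal speeds, because a symmetric set that spans also positively spans.

Some hypothesis is needed. Let $\mathcal D=\{\pm e_1,\dots,\pm e_n\}$, let $-e_n$ have speed $s$, and let all other directions have speed $Rs$ with $R>1$. Then $E=nR$, whereas Theorem 3.5 bounds the exponent of $T_{\rm grad}$ by $W(w)=(n-1)R+1$.

Under the timing assumptions of [12], no restriction on the directions remains.

COROLLARY 6.4. *Let $\alpha=0$ and $n\ge2$, and fix any $\mathcal D$, $\eta$, $m$, $\gamma$, and $L>0$. For sufficiently large $r$, the suprema of $T_{\rm grad}(\epsilon)$ and of $T_{\rm stop}(\epsilon)$, over $\mathcal F(L,r)$ and all runs, both lie between*

$$c\,\epsilon^{-n\eta m}/\log^3(1/\epsilon)\quad\textit{and}\quad C\epsilon^{-n\eta m}\log(1/\epsilon).$$

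*Proof.* The upper bound is in Theorem 3.5. For the lower bound, give $n$ linearly independent directions $(\eta_i,m_i)=(1,m)$, and give the others $(\eta_i,m_i)=(\eta,1)$. No $n$ vectors positively span $\mathbb R^n$, so $s_*=1/\eta$ and $E=n\eta m$. At most $n$ directions are fast, so Theorems 5.3 and 6.3 apply. □

## 7. Sufficient decrease leaves the speeds in the exponent.

The functions above exploit arbitrarily small decreases. A sufficient decrease test rules these out. Such a test is suggested in [12] and is used in the manager–worker method of [11]. For the algorithm of §2, it removes the dimension from the exponent, but the speeds remain.

THEOREM 7.1. *Let $\alpha,L,\Gamma>0$, fix any directions and constant speeds, and put $\bar w=\max_iw_i$. Over functions with $L$-Lipschitz gradient and $f(x^0)-\inf f\le\Gamma$, the worst-case value of $T_{\rm grad}(\epsilon)$ is*

$$\Theta\bigl(\epsilon^{-2\bar w}\log(1/\epsilon)\bigr).$$

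*For each small $\epsilon$, one strictly convex quadratic attains this order in every run with the given speeds. If $n\ge2$, the worst case over all runs allowed in §2.1 is $\Theta(\epsilon^{-2\eta m}\log(1/\epsilon))$.*

*Proof.* Take a point held at a time $t<T_{\rm grad}(\epsilon)$ and follow its parents back to $x^0$. By Lemma 3.3 and (2.1), each step in this chain lowers $f$ by at least $c\epsilon^{2\bar w}$. The chain therefore has at most $C\epsilon^{-2\bar w}$ steps. By the same lemma, successive births are at most $C\log(1/\epsilon)$ apart, and the last is within $C\log(1/\epsilon)$ of $t$. This proves the upper bound. For a general run, replace $\bar w$ by $\eta m$.

For the lower bound, take $x^0=0$ and choose $i$ with $w_i=\bar w$. Suppose first that $\bar w>1$. Then $\sigma_i<s_i$, and $\{d_j:s_j>\sigma_i\}\cup\{-d_i\}$ does not positively span. This set contains both $d_i$ and $-d_i$, so there is a unit vector $g$ with

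$$g^Td_i=0\quad\text{and}\quad g^Td_j\ge0\ \text{ whenever }s_j>\sigma_i.$$

If $\bar w=1$, put $g=0$ instead. Let $e=d_i/\|d_i\|$ and $\delta=(A\epsilon)^{\bar w}$, where the constant $A\ge1$ is chosen below. Define

$$f(x)=\frac L4(g^Tx)^2+2\epsilon\,g^Tx-2\delta\,e^Tx+\frac{2\delta^2}{\Gamma}\|x\|^2.$$

For small $\epsilon$, the Hessian $H$ is positive definite with $\|H\|\le L$, and $f(0)-\inf f\le4\epsilon^2/L+\Gamma/2\le\Gamma$.

Let $X=\{x:g^Tx=0,\ \|x\|\le\Gamma/(8\delta)\}$. For $x\in X$ we have

$$\nabla f(x)=2\epsilon g-2\delta e+b,\qquad g^Tb=0,\quad\|b\|\le\delta/2.$$

In both cases it follows that $\|\nabla f\|>\epsilon$ on $X$. A step $\Delta d_j$ is acceptable at $x$ exactly when

$$\Delta\bigl(\alpha+\tfrac12d_j^THd_j\bigr)<-\nabla f(x)^Td_j.\tag{7.1}$$

In particular, all steps along $d_i$ with $\Delta\le c\delta$ are acceptable on $X$. By Lemma 3.2, points of $X$ are held only at ages up to $\log_\Lambda(1/\delta)/s_i+C$.

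Consider a trial along $d_j$ with base in $X$. The first two cases below arise only when $\bar w>1$, and then $\delta=o(\epsilon)$.

- If $g^Td_j>0$, the right side of (7.1) is negative, and the trial fails.
- If $g^Td_j<0$, then $s_j\le\sigma_i$. Lemma 3.1 gives $\Delta\ge c\delta^{1/\bar w}=cA\epsilon$, with $c$ independent of $A$. But (7.1) requires $\Delta<3\epsilon\|d_j\|/\alpha$. For a large enough $A$, the trial fails.
- If $g^Td_j=0$, then (7.1) requires $\Delta\le C\delta$. By Lemma 3.1, such a trial begins only when its base has age at least $c\log(1/\epsilon)$.

If a point outside $X$ is ever held, take one with the earliest birth. Its ancestors lie in $X$, so it satisfies $g^Tx=0$ and has norm greater than $\Gamma/(8\delta)$. Its chain of parents thus has at least $c\delta^{-2}$ steps, with successive births at least $c\log(1/\epsilon)$ apart. Hence $T_{\rm grad}(\epsilon)\ge c\epsilon^{-2\bar w}\log(1/\epsilon)$.

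For the last assertion, give one process $i$ the speed $m$ and all others the speed $1/\eta$. When $n\ge2$, the set $\{d_i,-d_i\}$ does not positively span, so $\bar w=\eta m$. □

## 8. Conclusions.

The lattice count behind the convergence theorem of [12] looks wasteful, but Corollary 6.4 shows that no other analysis can improve it by more than logarithmic factors. The lower bounds hold with constant evaluation times and instantaneous messages. Their cause is the combination of unequal speeds with a step length that is restored after every success. With equal speeds, our upper bounds give the exponents $n$ for simple decrease and $2$ for sufficient decrease. Slowing every process to the pace of the slowest can therefore improve the worst case.

These are worst-case statements. The hard functions depend on $\epsilon$, and the quadratics of §7 are badly conditioned, so the results do not contradict the good practical performance reported in [10].

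Three questions remain open. The first is the exponent of $T_{\rm grad}$ under simple decrease for the constant speeds not covered by Theorem 6.3, where we have only the upper bound $W(w)$. The second is the correct power of the logarithm in §§5–6. The third is whether similar formulas hold for the manager–worker methods [11, 8], in which a direction is not tied to one processor.

## REFERENCES

[1] S. Aaronson, *Lower bounds for local search by quantum arguments*, SIAM J. Comput., 35 (2006), pp. 804–824.

[2] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, Hoboken, NJ, 2016.

[3] C. Audet, *Convergence results for generalized pattern search algorithms are tight*, Optim. Eng., 5 (2004), pp. 101–122.

[4] S. Brânzei, D. Choo, and N. Recker, *The sharp power law of local search on expanders*, in Proc. ACM-SIAM Symposium on Discrete Algorithms, 2024.

[5] L. Cannelli, F. Facchinei, V. Kungurtsev, and G. Scutari, *Asynchronous parallel algorithms for nonconvex big-data optimization. Part II: Complexity and numerical results*, arXiv:1701.04900, 2017.

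[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, *Revisiting theoretical guarantees of direct-search methods*, arXiv:2403.05322, 2024.

[7] R. L. Graham, *Bounds on multiprocessing timing anomalies*, SIAM J. Appl. Math., 17 (1969), pp. 416–429.

[8] J. D. Griffin, T. G. Kolda, and R. M. Lewis, *Asynchronous parallel generating set search for linearly constrained optimization*, SIAM J. Sci. Comput., 30 (2008), pp. 1892–1924.

[9] J. Horn, D. E. Goldberg, and K. Deb, *Long path problems*, in Parallel Problem Solving from Nature III, Lecture Notes in Comput. Sci. 866, Springer, 1994, pp. 149–158.

[10] P. D. Hough, T. G. Kolda, and V. J. Torczon, *Asynchronous parallel pattern search for nonlinear optimization*, SIAM J. Sci. Comput., 23 (2001), pp. 134–156.

[11] T. G. Kolda, *Revisiting asynchronous parallel pattern search for nonlinear optimization*, SIAM J. Optim., 16 (2005), pp. 563–586.

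[12] T. G. Kolda and V. J. Torczon, *On the convergence of asynchronous parallel pattern search*, Tech. Rep. SAND2001-8696, Sandia National Laboratories, 2002; journal version in SIAM J. Optim., 14 (2004), pp. 939–964.

[13] S. Le Digabel, A. Lesage-Landry, S. Mendoza, and C. Tribes, *Parallel versions of the mesh adaptive direct search algorithm*, arXiv:2607.08872, 2026.

[14] V. Torczon, *On the convergence of pattern search algorithms*, SIAM J. Optim., 7 (1997), pp. 1–25.

[15] A. Tyurin and P. Richtárik, *Optimal time complexities of parallel stochastic optimization methods under a fixed computation model*, arXiv:2305.12387, 2023.

[16] L. G. Valiant, *A scheme for fast parallel communication*, SIAM J. Comput., 11 (1982), pp. 350–361.

[17] L. N. Vicente, *Worst case complexity of direct search*, EURO J. Comput. Optim., 1 (2013), pp. 143–153.
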